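# A Short Proof of the Facet Theorems for Air Traffic Flow Management with Rerouting

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Bertsimas, Lulli, and Odoni that the sector connectivity constraints of their air traffic flow management (ATFM) model define facets at a joint sector whose predecessors lead nowhere else. The setting is that of the original proof. Flights may be left unflown, no flight is continued, and capacities are at least one. The time windows have a common width and agree with the flight times, and one period of airborne delay is allowed. The argument changes a single entry time and uses one linear identity. It needs neither the dimension of the polyhedron nor a basis of solutions, and it also proves the companion theorem for forks.

The argument extends to arbitrary windows, duration limits, and continued flights, provided that one aircraft alone cannot exceed a capacity. In that generality it gives a necessary and sufficient condition for the conclusion of each theorem.

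*Subject classifications:* programming: integer, facets; transportation: air traffic.

## 1. Introduction

When airports and en route sectors are congested, traffic managers must decide which flights to hold, slow down, or reroute. Integer programs for these decisions are very large, and solving them in practice depends on the strength of their linear relaxations. It is therefore useful to know which constraints define facets of the convex hull of integer solutions.

Bertsimas and Stock Patterson (1998) studied this question for flights with fixed routes, using variables that record whether a flight has reached a sector *by* a given time. Ganu (2008) gives an exposition of their model. Bertsimas, Lulli, and Odoni (2008, 2011) extended the formulation so that each flight chooses its route in an acyclic digraph, and Zhu and Wei (2019) built stochastic models on these formulations.

The polyhedral results for the rerouting model are Theorems 1 and 2 of Bertsimas et al. (2011). They identify facets at *joints*, where routes merge, and at *forks*, where routes separate. The proof given there for joints is the only one known to us. It bounds the numbers of linearly independent routes and trajectories, and then constructs a basis of trajectories for each flight by a two-phase procedure. These bases are assembled into a block-diagonal matrix to determine the dimension of the polyhedron. Finally, the rows that lie off the face are identified and modified. The theorem for forks is left to analogy.

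The proof presented here needs none of these steps. A constraint at a joint is strict exactly when the flight could already have entered the joint but has not. Letting the flight enter as soon as it can, with all its other entry times unchanged, makes all these constraints tight at once. The resulting change in the solution vector depends only on the periods spent waiting, and not on the route. Hence one sample solution for each period, together with the solutions that never wait, spans all solutions. For any given constraint, only one of these spanning solutions is not tight, so the constraint defines a facet.

Two ingredients are borrowed. Obtaining a unit vector as the difference of two solutions is a standard device in facet proofs; see Nemhauser and Wolsey (1988). Our sample solutions are time shifts of the one-period delay solutions of Bertsimas et al. (2011).

Section 2 recalls the model and states the theorems. Section 3 illustrates the argument and shows that conditions on the data cannot be dispensed with. Section 4 concludes, and the appendix contains the proofs.

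## 2. The Mathematical Model

### 2.1. The Mathematical Formulation

We use the model of Bertsimas et al. (2011), with its constraint numbers. The objective function plays no role.

**Notation.** Each flight $f\in\mathcal F$ has an acyclic digraph on a set $\mathcal S^f$ of sectors and airports, with source $orig_f$ and sink $dest_f$. The remaining notation is listed below, and all numerical data are integers.

- $\mathcal P^f_j$ and $\mathcal L^f_j$ are the sets of immediate predecessors and successors of node $j$.
- $l_{fij}$ is the minimum time between entering $i$ and entering its successor $j$.
- $T^f_j=[\underline T^f_j,\overline T^f_j]$ is the window of periods in which $f$ may enter $j$.
- $end_f$ is the maximum duration of $f$, and $s_f$ is the turnaround time before $f$.
- $D_k(t)$, $A_k(t)$, and $S_j(t)$ are the departure, arrival, and sector capacities.
- $\mathcal C$ is the set of pairs $(f,f')$ such that $f$ continues $f'$. These pairs link the flights into disjoint sequences, which we call *aircraft*.

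A *joint* is a node with several predecessors, and a *fork* is a node with several successors. A *route* is a path from $orig_f$ to $dest_f$ that meets each set $\mathcal L^f_j$ at most once. The last requirement is automatic when the digraph is the Hasse diagram of a partial order.

**The Decision Variables.** For $t\in T^f_j$, the variable $w^f_{j,t}$ equals 1 if $f$ has entered $j$ by period $t$, and 0 otherwise. Accordingly, $w^f_{j,t}$ stands for 0 before the window and for $w^f_{j,\overline T^f_j}$ after it.

**The Constraints.** For every airport $k$, sector $j$, and period $t$,

$$\sum_{f:\,orig_f=k}(w^f_{k,t}-w^f_{k,t-1})\le D_k(t),\tag{1}$$

$$\sum_{f:\,dest_f=k}(w^f_{k,t}-w^f_{k,t-1})\le A_k(t),\tag{2}$$

$$\sum_{f:\,j\in\mathcal S^f}\max\Big\{0,\;w^f_{j,t}-\sum_{i\in\mathcal L^f_j}w^f_{i,t}\Big\}\le S_j(t).\tag{3}$$

For every flight $f$ and node $j\in\mathcal S^f$,

$$w^f_{j,t}\le\sum_{i\in\mathcal P^f_j}w^f_{i,t-l_{fij}}\qquad(j\ne orig_f,\ t\in T^f_j),\tag{4}$$

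$$w^f_{j,\overline T^f_j}\le\sum_{k\in\mathcal L^f_j}w^f_{k,\overline T^f_k}\le1\qquad(j\ne dest_f),\tag{5, 6}$$

$$w^f_{orig_f,t}\le w^{f'}_{dest_{f'},t-s_f}\qquad((f,f')\in\mathcal C),\tag{7}$$

$$w^f_{orig_f,t}\le w^f_{dest_f,t+end_f}\qquad(t\in T^f_{orig_f},\ t+end_f\in T^f_{dest_f}),\tag{8}$$

$$w^f_{j,t-1}\le w^f_{j,t},\qquad w^f_{j,t}\in\{0,1\}\qquad(t\in T^f_j).\tag{9, 10}$$

In (7), $t$ ranges over a prescribed subset of $T^f_{orig_f}$, whose choice does not affect our arguments.

A *solution* is a vector satisfying (1)–(10), and $\mathrm{IP}$ is the convex hull of the solutions. The constraints allow a flight to be left unflown, so the zero vector is a solution, as it is in the original proof. Remark 2 treats mandatory flights.

### 2.2. The Facet Theorems

Fix a flight $f$ and a node $j$, and omit $f$ from the notation. Let $I=[\underline T_j,\overline T_j-1]$. At a joint we consider Constraints (4) for these periods:

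$$w_{j,t}\le\sum_{i\in\mathcal P_j}w_{i,t-l_{ij}}\qquad(t\in I).\tag{11}$$

At a fork we consider

$$w_{j,t}\ge\sum_{k\in\mathcal L_j}w_{k,t+l_{jk}}\qquad(t\in I).\tag{12}$$

We call the instance *standard* for $f$ and $j$ if it has the following two properties.

**(S1)** $\mathcal C=\varnothing$, all capacities are at least 1, and all windows have the same width.

**(S2)** On some route through $j$, consecutive nodes $i,k$ satisfy $\underline T_k\ge\underline T_i+l_{ik}$. Equality holds on the arc entering $j$ in the case of (11), and on the arc leaving $j$ in the case of (12). Moreover, $\underline T_{dest}-\underline T_{orig}<end$.

The proof of Bertsimas et al. (2011) assumes (S1) explicitly. It also takes for granted that trajectories with no delay, or with one period of airborne delay, are feasible, and that trajectories delayed only on the ground lie on the face. Property (S2) expresses this in terms of the data and requires it of just one route. Section 3 shows that (S1) alone is not enough.

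Our argument works under a much weaker assumption than (S1).

**(A)** Every vector that satisfies (4)–(10) and vanishes outside one aircraft also satisfies (1)–(3).

Property (S1) implies (A), because a single flight contributes at most 1 to each capacity constraint.

Finally, we say that a solution *isolates* a period $t\in I$ if, in the family (11) or (12) under consideration, the inequality for $t$ is strict and all the others are tight.

**THEOREM 1.** *Let $j$ be a joint with $\mathcal L_i=\{j\}$ for every $i\in\mathcal P_j$.*

*(a) In a standard instance, every inequality (11) defines a facet of $\mathrm{IP}$.*

*(b) In any instance satisfying (A), the inequalities (11) all define facets of $\mathrm{IP}$ if and only if each period of $I$ is isolated by some solution.*

**THEOREM 2.** *Let $j$ be a fork with $\mathcal P_k=\{j\}$ for every $k\in\mathcal L_j$. Then the inequalities (12) are valid for $\mathrm{IP}$, and statements (a) and (b) hold with (12) in place of (11).*

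Parts (a) are the two theorems of Bertsimas et al. (2011). Parts (b) determine, under (A), exactly when their conclusions hold.

## 3. Examples

Consider one flight from $o$ to $d$ with the two routes $o,a,j,d$ and $o,b,j,d$. All minimum flight times and capacities equal 1. Let $T_o=[1,3]$ and $T_a=T_b=[2,4]$. Each of the following instances satisfies (S1).

**A Standard Instance.** Let $T_j=[3,5]$, $T_d=[4,6]$, and $end=5$. Describe a solution by its four entry times. On the route through $a$, the solutions $y_3=(1,2,4,5)$ and $y_4=(2,3,5,6)$ isolate periods 3 and 4 in (11). Entering $j$ without waiting turns them into $\hat y_3=(1,2,3,5)$ and $\hat y_4=(2,3,4,6)$. On the route through $b$, the same operation turns $x=(1,2,5,6)$ into $\hat x=(1,2,3,6)$. The corresponding 0–1 vectors satisfy

$$x=\hat x+(y_3-\hat y_3)+(y_4-\hat y_4).$$

Thus samples on one route account for waiting on the other.

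**A Tight Duration Limit.** Keep these windows and let $end=3$. Constraints (8) now forbid airborne delay. Both inequalities (11) are tight on all of $\mathrm{IP}$, so neither defines a facet.

**A Late Window.** Let $T_j=[5,7]$, $T_d=[6,8]$, and $end=7$. When the flight operates, inequality (11) for $t\in\{5,6\}$ is tight exactly when $j$ is entered by period $t$. Entry in each of periods 5, 6, and 7 is feasible. The face for $t=5$ is therefore strictly contained in the proper face for $t=6$, and it is not a facet.

## 4. Conclusions

In the setting of their original proof, the joint and fork theorems follow from one operation, which moves the entry time into a sector until all the inequalities in question are tight. The operation keeps the route fixed, so linear dependencies among routes never have to be examined. It never advances a departure or postpones an arrival, so it preserves the turnaround and duration constraints. When one aircraft alone cannot exceed a capacity, the same operation gives an exact criterion for the conclusion of each theorem.

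## Appendix

We first record what the constraints say about one flight. We write $\mathbf 1(E)$ for the indicator of a statement $E$.

**PROPOSITION 1.** *The variables of a flight satisfy (4)–(6), (9), and (10) if and only if either they all vanish, or there are a route $R$ and entry times $\tau_i\in T_i$ $(i\in R)$ such that*

$$w_{i,t}=\mathbf 1(i\in R\text{ and }\tau_i\le t),\qquad \tau_k\ge\tau_i+l_{ik}\ \text{ for consecutive nodes } i,k \text{ of } R.$$

**PROOF OF PROPOSITION 1.** Suppose that the constraints hold, and call $i$ *visited* if $w_{i,\overline T_i}=1$. By (9) and (10), each visited node has an entry time, and the variables of the other nodes vanish. By (4) and acyclicity, each visited node can be reached from $orig$ through visited nodes. By (5) and (6), each visited node other than $dest$ has exactly one visited successor. The visited nodes, if any, therefore form a path from $orig$ to $dest$ with no further arcs among them. This path is a route by (6), and (4) reduces to $\tau_k\ge\tau_i+l_{ik}$. The converse follows by substitution. $\square$

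For a solution $w$, let $\Delta(w)\subseteq I$ be the set of periods whose inequality is strict at $w$. Let $Q_t$ be the face of $\mathrm{IP}$ on which the inequality for period $t$ is tight, and let $e_t$ be the unit vector of the variable $w_{j,t}$.

Call a solution *solo* if it vanishes outside the aircraft of $f$. Every solution splits as $w=x+z$, where $x$ is its part on that aircraft. Both parts are solutions, because each flight contributes a nonnegative amount to (1)–(3), and every other constraint involves one aircraft and holds at zero. Clearly $\Delta(x)=\Delta(w)$ and $\Delta(z)=\varnothing$. In particular, a solution with a given set $\Delta$ can always be chosen solo.

**PROOF OF THEOREM 1.** Assume (A).

*Removing the wait.* Let $x$ be a solo solution. If $f$ does not visit $j$, then by the hypothesis on $j$ it visits no predecessor of $j$. In that case $\Delta(x)=\varnothing$, and we put $\hat x=x$.

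Otherwise, let $i$ be the node before $j$ on the route, and put $\sigma=\max\{\underline T_j,\ \tau_i+l_{ij}\}\le\tau_j$. Inequality (11) reads $\mathbf 1(\tau_j\le t)\le\mathbf 1(\sigma\le t)$, so

$$\Delta(x)=\{t:\ \sigma\le t<\tau_j\}.$$

Replacing $\tau_j$ by any period in $[\sigma,\tau_j]$ gives another solution. Indeed, Proposition 1 gives (4)–(6), (9), and (10). Constraints (7) and (8) persist because we only raise variables at $j\ne orig$, and (A) then gives (1)–(3). Let $\hat x$ be the solution obtained by replacing $\tau_j$ with $\sigma$. In both cases,

$$\hat x=x+\sum_{u\in\Delta(x)}e_u,\qquad\Delta(\hat x)=\varnothing.\tag{13}$$

*Sufficiency in (b).* For each $u\in I$, let $y_u$ be a solo solution that isolates $u$. By (13), $\hat y_u-y_u=e_u$. Hence every solution $w=x+z$ satisfies

$$w=z+\hat x+\sum_{u\in\Delta(x)}(y_u-\hat y_u).\tag{14}$$

Fix $t\in I$. Every vector on the right of (14), other than $y_t$, lies in $Q_t$. Thus $Q_t$ and the single vector $y_t$ span all solutions. Since $0\in Q_t$, this gives $\dim\mathrm{IP}\le\dim Q_t+1$. The face $Q_t$ is proper because it omits $y_t$, so it is a facet.

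*Part (a).* Given $t\in I$, put $\delta=t-\underline T_j$. Fly only $f$, along the route in (S2). Enter each node before $j$ exactly $\delta$ periods after its window opens, and each remaining node $\delta+1$ periods after its window opens. These times lie in the windows because the widths are equal. By (S2), they satisfy the inequalities of Proposition 1 and the duration is at most $end$, so by (A) they define a solution. It has $\sigma=t$ and $\tau_j=t+1$, and hence it isolates $t$. Part (a) now follows from the sufficiency just proved.

*Necessity in (b).* This step is not needed for (a). Suppose that all the faces $Q_u$ are facets, and fix $t\in I$. It suffices to find a solo solution with $\sigma=t<\tau_j$, since resetting $\tau_j$ to $t+1$ then isolates $t$.

If $t=\underline T_j$, any solo solution outside $Q_t$ will do. Otherwise, take a solo solution outside $Q_{t-1}$ and reset $\tau_j$ to $t$. The result lies in $Q_t\setminus Q_{t-1}$, so these two facets are distinct and neither contains the other. Some solo solution therefore lies in $Q_{t-1}\setminus Q_t$, and it has $\sigma=t<\tau_j$. $\square$

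**PROOF OF THEOREM 2.** If $f$ does not visit $j$, then it visits no successor of $j$, and both sides of (12) vanish. Otherwise, let $k$ be the node after $j$ on the route, and put $\sigma=\min\{\overline T_j,\ \tau_k-l_{jk}\}\ge\tau_j$. Inequality (12) reads $\mathbf 1(\tau_j\le t)\ge\mathbf 1(\sigma\le t)$. It is therefore valid, and it is strict exactly when $\tau_j\le t<\sigma$.

Assume (A). In a solo solution $x$, we may replace $\tau_j$ by any period in $[\tau_j,\sigma]$. The justification is as before, except that (7) and (8) now persist because we only lower variables at $j\ne dest$. Choosing $\sigma$ gives (13) with a minus sign before the sum. Identity (14), and with it the proof of sufficiency, is unchanged.

For (a), use delay $\delta=t-\underline T_j$ up to and including $j$, and delay $\delta+1$ afterward. This solution has $\tau_j=t$ and $\sigma=t+1$, so it isolates $t$.

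For necessity, it suffices to find a solo solution with $\tau_j\le t$ and $\sigma=t+1$, and then reset $\tau_j$ to $t$. If $t=\overline T_j-1$, any solo solution outside $Q_t$ will do. Otherwise, resetting $\tau_j$ to $t+1$ in a solo solution outside $Q_{t+1}$ shows that the facets $Q_t$ and $Q_{t+1}$ are distinct. A solo solution in $Q_{t+1}\setminus Q_t$ then exists and has the required form. $\square$

**REMARK 1 (continued flights).** In parts (a), the hypothesis $\mathcal C=\varnothing$ can be replaced by (A) together with the existence of a solution in which $f$ departs at $\underline T_{orig}$. Take the earlier flights of the aircraft of $f$ from that solution, and add them to the trajectory constructed for (a). Constraints (7) hold because $f$ departs no earlier than before and the later flights are unflown.

**REMARK 2 (mandatory flights).** Suppose that the equations $w^g_{orig_g,\overline T^g_{orig_g}}=1$ are added for all flights $g$. Capacities of at least 1 then no longer guarantee that a solution exists. Parts (b) remain true if (A) is replaced by the assumption that the capacities at $j$ and at its predecessors are at least the number of flights that can use them. Changing $\tau_j$ affects no other capacity constraint, so the operation applies to every solution and no splitting is needed. Identity (14) without the term $z$ is an affine combination, and the proof goes through with affine hulls in place of linear spans.
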